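# A Dichotomy for Consistent Clustering Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kleinberg's axioms for clustering can be satisfied once the number of clusters is part of the input. Single linkage and min-sum are the standard examples. We ask what the axioms allow in general, and show that they leave room for only two paradigms.

For $k\ge4$ clusters, every scale-invariant, isomorphism-invariant, rich and consistent clustering function is, up to a bounded distortion of the distances, either single linkage or minimum-diameter clustering. No objective function, hierarchy, locality or order invariance is assumed. If the function recovers clusterings that are separated by a factor $r$, the distortion on $n$ points is $r^{O(k\log n)}$ in the first case and $r^{O(k^2)}$ in the second. In particular, exactly two such functions recover every perfectly separated clustering.

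The classification yields a computational impossibility result. A function of the second kind solves graph coloring, provided that it can produce every clustering from an input of polynomial length. Unless P = NP, single linkage is the only polynomial-time function that satisfies the axioms, is local, and recovers perfectly separated clusterings.

## 1 Introduction

The property-based approach to clustering asks a user to state the behavior they want, and then tells them which methods have it. Ackerman, Ben-David and Loker [4] carried this out for eight common clustering functions. They proposed scale invariance, isomorphism invariance and threshold richness as axioms. They also noted that Kleinberg's impossibility theorem [13] does not apply when the number of clusters is given, so that consistency can be required as well.

Only two of their eight functions are consistent. One is single linkage, which is fast but chains distant points together. The other is min-sum, which avoids chaining but is NP-hard. A list of examples cannot say whether this is an accident. To advise a user who wants consistency, we need to describe all the functions that satisfy these properties, including those that nobody has designed yet.

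We give such a description for $k\ge 4$. When two clusterings compete, consider the pairs of points on which they disagree. Single linkage lets the shortest such pair decide. Minimum-diameter clustering lets the longest one decide. We prove that every function satisfying the three axioms and consistency follows one of these two rules, up to a multiplicative error controlled by its richness threshold. The same rule applies to all data sets of a given size. The second rule is intractable even with this error, so the contrast between single linkage and min-sum is forced by the axioms.

### 1.1 Previous work

Jardine and Sibson [12] and Carlsson and Mémoli [8] characterized single linkage among hierarchical methods. For a given number of clusters, the closest result is due to Bosagh Zadeh and Ben-David [6]. They characterize single linkage by consistency, richness, order invariance, and the requirement that the output depend only on the minimum spanning tree. Bosagh Zadeh and Carlsson [7] also obtain characterizations from dependence on a prescribed tree. We make no assumption about which features of the input a function uses.

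Ackerman, Ben-David and Loker [3] characterized linkage-based clustering, constructing a linkage function from locality and a hierarchy. We also construct a linkage function, without either assumption. Other work changes the output to a quality measure [2] or to a hierarchy. For hierarchies, Kuroda, Dreveton, Grossglauser and Thiran [14] recently found uncountably many methods satisfying the analogous axioms, and showed that they agree on sufficiently separated clusters.

Consistency resembles the monotonicity condition of Muller and Satterthwaite [15], and Lemma 1(a) is a standard argument from social choice. Inequality (3) is an approximate form of the Max-IP stability studied in [1]. The connection between cluster diameter and graph coloring is classical [11].

## 2 Definitions and Formal Framework

Let $X$ be a set of $n$ points. A *distance function* $d$ assigns a positive number to each pair of points. As in [4, 13], the triangle inequality is not required. We consider only inputs whose distances are all distinct. A function defined on all inputs is covered by restricting it to these.

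A *$k$-clustering* is a partition of $X$ into $k$ nonempty clusters. A *$k$-clustering function* $F$ maps $(X,d,k)$ to a $k$-clustering. For $k$-clusterings $C$ and $D$, let $J(C,D)$ be the set of pairs that $C$ joins and $D$ separates. If $C\ne D$, then $J(C,D)$ and $J(D,C)$ are both nonempty. We assume $n\ge k+2$, since otherwise a clustering joins at most one pair.

### 2.1 Properties of Clustering Functions

**Isomorphism invariance**: Relabeling the points relabels the output in the same way.

**Scale invariance**: Multiplying all distances by a positive constant does not change the output.

**Consistency**: An *improvement* of $d$ for $C$ weakly decreases the distances within clusters of $C$ and weakly increases the others. If $F$ returns $C$ on $d$, it returns $C$ on every such improvement.

**Threshold richness**: For every $C$ there are $a<b$ such that $F$ returns $C$ whenever the distances within its clusters are at most $a$ and the others are at least $b$.

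**Locality**: When $F$ is asked for $j$ clusters on the union of $j$ clusters of one of its outputs, it returns those clusters.

**Definition 1.** *$F$ is* admissible *if it has the first four properties. A number $r>1$ is a* separation ratio *of $F$ at $(n,k)$ if $F$ returns $C$ whenever every between-cluster distance of $C$ is at least $r$ times every within-cluster distance. If every $r>1$ is a separation ratio, $F$* detects perfect clusterings *(cf. [5]).*

Every admissible function has a separation ratio. In fact, ordinary $k$-richness can replace threshold richness here. Suppose that each $C$ is returned on some $d_C$, and let $r$ bound the ratio of largest to smallest distance in all the $d_C$. Then an input on which $C$ is separated by a factor $r$ is an improvement of a multiple of $d_C$.

### 2.2 Two types of functions

**Definition 2.** *$F$ has* single-linkage type *with distortion $K$ at $(n,k)$ if, whenever $C=F(X,d,k)$ and $D\ne C$ is a $k$-clustering,*
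$$\min_{J(C,D)}d<K\min_{J(D,C)}d .$$
*It has* diameter type *with distortion $K$ if instead*
$$\max_{J(C,D)}d<K\max_{J(D,C)}d .$$

For $K=1$ each condition determines the output. The first gives single linkage (SL). The second gives the clustering that minimizes the largest cluster diameter, with ties broken lexicographically (MD). Both functions are admissible and local, and both detect perfect clusterings.

In general, the conditions say that $F(d)=\mathrm{SL}(d')$, respectively $F(d)=\mathrm{MD}(d')$, for some $d'$ with $d/K\le d'\le d$. To obtain $d'$, divide the distances within the clusters of $F(d)$ by a factor just below $K$. The conditions imply that $F$ is a $K$-approximation for the maximum spacing or the minimum diameter, respectively.

The following *test data* distinguishes the types. Take five points with $d(ab),d(ac)\approx1$, $d(uv)\approx M$, and all other distances $\approx M^2$, and ask for three clusters. For large $M$, single-linkage type forces the output $\{a,b,c\},\{u\},\{v\}$, and diameter type forbids it.

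## 3 Classification of Consistent k-Clustering Functions

**Theorem 1.** *Let $k\ge4$, and let $F$ be admissible with separation ratio $r$ at $(n,k)$. Then exactly one of the following holds at $(n,k)$:*

1. *$F$ has single-linkage type, with distortion $r^{O(k\log n)}$.*
2. *$F$ has diameter type, with distortion $r^{O(k^2)}$.*

*The implied constants are absolute.*

Letting $r$ tend to $1$ gives an exact characterization.

**Corollary 1.** *For each $n$ and $k\ge4$, SL and MD are the only isomorphism-invariant, scale-invariant and consistent functions that detect perfect clusterings.*

| Function | Type | Distortion | Complexity for fixed $k\ge4$ |
|---|---|---|---|
| Single linkage | single-linkage | $1$ | polynomial |
| Minimum $k$-cut, weights $1/d$ | single-linkage | at most $n^2$ | polynomial [10] |
| Min-sum | diameter | at most $n^2$ | NP-hard |
| Minimum diameter | diameter | $1$ | NP-hard |

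Figure 1: Four admissible functions. Ties in the two sums are broken in favor of the clustering that joins the shortest disputed pair.

The middle rows show that Theorem 1 must allow distortion. Applying these functions to $d^{\epsilon}$ raises both the separation ratio and the distortion to the power $1/\epsilon$. So the distortion has to grow like a power of $r$.

### 3.1 The role of each axiom

Either type implies richness. The other three axioms are also needed, even for functions that detect perfect clusterings.

*Consistency.* Complete linkage is order invariant, so if it had a type it would equal SL or MD. But it is not consistent [4].

*Scale invariance.* Compare two clusterings by the disputed pair with largest $|\log d|$, taking the shorter pair in a tie. Prefer to join that pair if $d<1$, and to separate it otherwise. The best clustering in this order defines a consistent function. It equals SL when all distances are below $1$, and MD when all are above $1$.

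*Isomorphism invariance.* Fix a point $z$, and let $z'$ be its nearest neighbor. Allow only clusterings in which $z$ is alone or is with $z'$. Apply the rule of MD, ignoring all pairs at $z$ except $zz'$. The allowed clusterings correspond to the $k$- and $(k-1)$-clusterings of $X\setminus\{z\}$, and an improvement for the winner preserves each comparison it wins. So this function is consistent. On the test data it chains when $z=c$, but not when $z=v$.

## 4 From the Axioms to a Linkage Function

We now prove Theorem 1. This section derives a linkage function from $F$ and shows that, on three points, it is close to the minimum or to the maximum. Section 5 extends each alternative to all data sets.

Fix $F$, $X$, $k\ge4$ and $r$, and put $\eta=4k\ge 16$. We write $Y+z$ and $Y-z$ for adding and removing a point, and identify a point with its singleton.

### 4.1 Integer levels

Fix distinct numbers $\theta(e)\in(0,1)$, one for each pair $e$. Given an integer *level* $x(e)$ for each pair, let $d_x(e)=r^{2x(e)+\theta(e)}$ and $G(x)=F(X,d_x,k)$. A partition of a subset of $X$ is *separated* if all levels within its blocks are smaller than all levels between its blocks.

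The function $G$ is consistent, is unchanged by adding a constant to all levels, and returns any separated $k$-clustering. It is also nearly symmetric. Suppose that $G(x)=C$ and that $x'$ improves every level of $x$ by one. Then $G(\pi x')=\pi C$ for every permutation $\pi$ of $X$, because one level outweighs any change of $\theta$.

It suffices to prove one of the following, for all $x$ and all $D\ne C=G(x)$:
$$\min_{J(C,D)}x\le\min_{J(D,C)}x+L,\tag{S}$$
$$\max_{J(C,D)}x\le\max_{J(D,C)}x+L.\tag{D}$$
Indeed, suppose that $F$ returns $C$ on $d$, and let $y=\frac12\log_r d$. Put $x=\lfloor y\rfloor-1$ within the clusters of $C$ and $x=\lceil y\rceil$ elsewhere. Then $d_x$ improves $d$, so $G(x)=C$. Hence (S) or (D) gives the corresponding type with $K=r^{2L+6}$.

Say that $D\ne C$ *dominates* $C$ if every level on $J(C,D)$ exceeds every level on $J(D,C)$.

**Lemma 1.** *Let $G(x)=C$.*

*(a) If $G(y)=D$, and $y=x$ on $J(C,D)\cup J(D,C)$, then $D=C$.*

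*(b) No $k$-clustering dominates $C$.*

*(c) If the union of $j$ clusters of $C$ has a separated partition $R$ with at most $j$ blocks, then these clusters refine $R$.*

*Proof.* Lower the pairs joined by both $C$ and $D$, and raise the pairs separated by both. In (a), this yields a common improvement of $x$ for $C$ and of $y$ for $D$. In (b), it yields an improvement for $C$ on which $D$ is separated.

For (c), suppose that the clusters do not refine $R$. Intersect them with the blocks of $R$, obtaining more than $j$ pieces. Merge pieces within blocks of $R$ until $j$ remain. The resulting clustering dominates $C$. $\square$

We call a level *high* (or *low*) if it is above (or below) the previously chosen levels by a sufficiently large margin.

We will often *cluster a subset $Y$ into $j$ clusters*, where $j\in\{2,3\}$, $|Y|\ge j$ and $|X\setminus Y|\ge k-j$. To do so, divide $X\setminus Y$ into $k-j$ padding blocks. Give them low internal levels, and make all remaining pairs not contained in $Y$ high. By Lemma 1(c), the output refines the partition formed by $Y$ and the padding. If a padding block were split, $Y$ would have fewer than $j$ clusters. Splitting one of those and rejoining two pieces of the padding block would dominate. So the output consists of the padding and $j$ clusters of $Y$.

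### 4.2 The linkage function

Let $2\le|Y|\le n-k+1$. A *frame* for $Y$ is a pair $\phi=(P,P')$, where $P$ partitions $X\setminus Y$ into $k-1$ blocks and $P'$ is obtained by merging two of them. The pairs between those two blocks are the *reference pairs*.

Given levels on $Y$, the *trial at price $p$* puts level $p$ on the reference pairs, level $p-1$ within the blocks of $P$, and a high level on all remaining pairs. By Lemma 1(c), the output refines $\{Y\}\cup P'$ and has one of two forms. Either it is $\{Y\}\cup P$, and we say that $Y$ *holds*, or it is $\{U,V\}\cup P'$, and we say that $Y$ *breaks into* $U,V$. If $Y$ has a separated partition into two blocks, it can break only into those blocks.

Now fix a split $Y=U\cup V$ and the levels on $U\times V$. Consider all inputs with these levels and with level $p$ on the reference pairs. The frame *accepts at $p$* if one of them has output $\{Y\}\cup P$. It *rejects at $p$* if one of them has output $\{U,V\}\cup P'$. A trial with low levels inside $U$ and $V$ shows that one of these happens, and Lemma 1(a) shows that only one does.

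By consistency, acceptance persists when $p$ increases or the levels on $U\times V$ decrease. Let $s_\phi(U,V)$ be the least accepted price. Lemma 1(b) gives
$$\min_{U\times V}x\le s_\phi(U,V)\le\max_{U\times V}x+1 .$$

**Lemma 2.** *Any two frames $\phi,\psi$ for $Y$ satisfy $|s_\phi(U,V)-s_\psi(U,V)|\le\eta$.*

*Proof.* We first show that frames with a common component have values differing by at most one. Keep the levels inside $U$ and $V$ low.

Suppose that the frames share $P'$ and that $\phi$ rejects at $p$. In its trial, lower its reference pairs to $p-1$. The output is unchanged, and all levels within blocks of $P'$ are now $p-1$. So $\psi$ rejects at $p-1$.

Suppose that distinct frames share $P$ and that $\phi=(P,P')$ accepts at $p$. In its trial, lower the high levels inside $X\setminus Y$ to $p+1$. The new output refines $\{Y,X\setminus Y\}$.

- If $Y$ has two clusters, Lemma 1(c) shows that the output is $\{U,V\}\cup P'$. This contradicts acceptance.
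- If $Y$ has more, its clusters refine $\{U,V\}$, so two of them lie on the same side. Also, some cluster outside $Y$ meets two blocks of $P$. Merging the former two, and splitting the latter along a block of $P$, dominates.

So the output is $\{Y\}\cup P$, and $\psi$ accepts at $p+1$.

It remains to connect any two frames by at most $4k$ such steps. Fix $z_1,\dots,z_{k-3}\notin Y$. For each $i$ in turn, if $z_i$ is not a singleton of $P'$, split it off and then merge two blocks other than $z_1,\dots,z_i$. This takes two steps. After at most $2(k-3)$ steps, $P'$ is the same for every initial frame. $\square$

Define the *linkage* $s(U,V)=\min_\phi s_\phi(U,V)$, and let $t(Y)$ be the maximum of $s(U,V)$ over all splits of $Y$. We have the following facts.

* **(P1)** $s(U,V)$ depends only on the levels on $U\times V$, and lies between their minimum and their maximum plus one. It is nondecreasing in each of them, and adding a constant to all of them adds that constant to $s$. Relabeling the points changes $s$ by at most $2$, by the near symmetry of $G$.
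* **(P2)** If $Y$ holds at price $p$, then $t(Y)\le p$. If it breaks into $U,V$, then $p<s(U,V)+\eta$.
* **(P3)** If $\{U,V\}$ is separated, then $t(U\cup V)\le s(U,V)+\eta$. This follows from (P2) at price $s(U,V)+\eta$.

The next lemma shows that the linkage constrains every output of $G$.

**Lemma 3.** *Let $U,V$ be a split of a cluster of $C=G(x)$.*

*(a) For any other cluster $B$, we have $s(U,V)\le s(V,B)+\eta$.*

*(b) For any two other clusters $A,B$, we have $\min_{U\times V}x\le s(A,B)+\eta$.*

*Proof.* Let $Q$ be the partition with $k+1$ blocks obtained by making the split.

For (b), lower all levels on $U\times V$ to their minimum $p$. The output is still $C$, so a frame for $A\cup B$ rejects at $p$.

For (a), since $k\ge4$, $Q$ has two blocks $Z,Z'$ other than $U,V,B$. Using $Z\times Z'$ as reference pairs, $Q$ defines a frame $\phi$ for $U\cup V$ and a frame $\psi$ for $V\cup B$. Let $p=s_\psi(V,B)$. Let $y$ agree with $x$ on $U\times V$ and $V\times B$, equal $p$ on $Z\times Z'$, and be low within the blocks of $Q$. Make all other pairs high, with those leaving $Z\cup Z'$ highest.

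Then $G(y)$ separates $Z\cup Z'$ from its complement. If $Z\cup Z'$ is one cluster, the other clusters are the remaining blocks of $Q$, by Lemma 1(c). Then $\psi$ rejects at $p$, which is false. So the clusters inside $Z\cup Z'$ refine $\{Z,Z'\}$, and raising $Z\times Z'$ does not change $G(y)$. Raising it far enough gives an improvement of $x$ for $C$. Hence $G(y)=C$, and $\phi$ accepts at $p\le s(V,B)+\eta$. $\square$

### 4.3 Three points

For a fixed triple of points and $h\ge0$, let $g(h)$ be the value of $s(\{a,b\},c)$ at the levels $x(ac)=0$, $x(bc)=h$. By (P1), $g$ is nondecreasing, grows in steps of at most one, and has $g(0)\in\{0,1\}$. Moreover, every triple with $x(ac)\le x(bc)$ satisfies
$$\bigl|\,s(\{a,b\},c)-x(ac)-g\bigl(x(bc)-x(ac)\bigr)\bigr|\le2.\tag{1}$$

**Lemma 4.** *Either $g(h)<10\eta$ for all $h$, or $g(h)>h-6\eta$ for all $h$.*

*Proof.* Let $\lambda=\sup g$, which may be infinite.

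*Claim 1: if $\lambda\ge g(h)+4\eta$, then $g(h)>h-6\eta$.*

Choose $y$ with $g(y)=2\eta$, and put $\delta=g(h)+2\eta$. Cluster five points into three clusters, with
$$x(ab)=x(ac)=0,\quad x(bc)=h,\quad x(au)=-1,\quad x(av)=y,\quad x(uv)=\delta,$$
and a high level on $\{b,c\}\times\{u,v\}$.

By Lemma 1(c), the two clusters not containing $a$ contain no high pair. If the cluster of $a$ contains one, it is $\{a,b',u'\}$ with $b'\in\{b,c\}$ and $u'\in\{u,v\}$, and the other two points are singletons. Then (1) and Lemma 3(a) give
$$g(h)+4\eta-3\le s(\{a,b'\},u')\le s(u,v)+\eta\le g(h)+3\eta+1,$$
which is false. Seven clusterings remain.

- Each of $abc|u|v$, $av|bc|u$ and $bc|uv|a$ is dominated by $au|bc|v$.
- For $ab|uv|c$ or $ac|uv|b$, Lemma 3(b) gives $\delta\le g(h)+2+\eta$, which is false.
- For $auv|b|c$, Lemma 3(a) gives $2\eta-3\le s(\{u,v\},a)\le s(a,b)+\eta\le\eta+1$, which is false.

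So the output is $au|bc|v$. By Lemma 3(b), monotonicity and (1),
$$h\le s(\{a,u\},v)+\eta\le\delta+g(y)+2+\eta<g(h)+6\eta .$$

*Claim 2: if $\lambda$ is finite and $\mu=\lambda+2\eta$, then $g(\mu)<6\eta$.*

Cluster four points into two clusters, with $bc$ high and
$$x(ab)=0,\quad x(ac)=4\eta,\quad x(au)=x(bu)=\mu,\quad x(cu)=\mu+1 .$$

- Both $acu|b$ and $bcu|a$ are dominated by $ab|cu$.
- Both $ab|cu$ and $au|bc$ are dominated by $abu|c$.
- For $abc|u$, Lemma 3(a) gives $\lambda+4\eta-2\le s(\{a,b\},c)\le s(c,u)+\eta\le\lambda+3\eta+2$, which is false.
- For $ac|bu$, it gives $\mu\le s(u,b)\le s(b,\{a,c\})+\eta\le\lambda+2+\eta$, which is false.

So the output is $abu|c$, and $g(\mu)-2\le s(\{b,u\},a)\le s(a,c)+\eta\le5\eta+1$. This proves Claim 2.

If $\lambda$ is infinite, Claim 1 gives the second alternative. If $\lambda$ is finite, then either $\lambda<g(\mu)+4\eta$, or Claim 1 gives $\mu<g(\mu)+6\eta$. In both cases Claim 2 yields $\lambda<10\eta$. $\square$

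## 5 From Three Points to All Data Sets

### 5.1 The single-linkage type

Assume that $g$ is bounded. For $2\le m\le n-k+1$, let $\alpha_m$ be the supremum of $s(U,V)-\min_{U\times V}x$ over all levels and all $U,V$ with $|U|+|V|=m$. Then $\alpha_2\le1$, and $\alpha_3$ is finite.

We first observe that
$$\text{(S) holds with }L=\max_m\alpha_m+\eta.\tag{2}$$
Given $D\ne C=G(x)$, some cluster of $C$ has a split $U,V$ with $U\times V\subseteq J(C,D)$. Take the lowest pair in $J(D,C)$. If it has an endpoint in $U\cup V$, apply Lemma 3(a). Otherwise apply Lemma 3(b) to the clusters of its endpoints. This proves (2), so it remains to bound $\alpha_m$.

**Lemma 5.** *Let $\emptyset\ne Z\subset Y$ with $|Y\setminus Z|\ge2$. Suppose that all levels between $Z$ and $Y\setminus Z$ exceed $t(Y\setminus Z)+\eta$, and that no trial on $Y$ splits $Z$. Then $t(Y)\le s(Y\setminus Z,Z)+\eta$.*

*Proof.* Run a trial at price $s(Y\setminus Z,Z)+\eta$. Suppose that $Y$ breaks into $U,V$, with $Z\subseteq U$. By (P2), $U\ne Z$. Lemma 3(a) gives
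$$s(Z,U\setminus Z)\le s(U\setminus Z,V)+\eta\le t(Y\setminus Z)+\eta,$$
which contradicts the assumption on the levels. So $Y$ holds, and (P2) applies. $\square$

**Lemma 6.** *Every $\alpha_m$ is finite.*

*Proof.* We use induction on $m\ge4$. Let $Y=U\cup V$ have size $m$, with $|U|\ge2$, and suppose that $x(uv)\le0$ for some $u\in U$, $v\in V$. Choose $z\in U-u$, and let $\ell=\alpha_{m-1}+\eta+1$. Put level $0$ inside $U-z$ and inside $V$, and level $\ell$ between $z$ and $U-z$. Raise to $\ell$ any smaller level between $z$ and $V$.

Every split of $Y-z$ cuts a pair of level at most $0$, so $t(Y-z)\le\alpha_{m-1}$. By monotonicity and Lemma 5,
$$s(U,V)\le s(Y-z,z)+\eta .$$
Subtract $\ell$ from the levels on the right. At an additive cost of $\ell+\eta$, we have replaced $(U,V)$ by $(Y-z,z)$. Now $z$ has level $0$ to all of $U-z$, and to each point of $V$ to which its level was at most $0$.

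Apply this replacement three times. After the first, the second set is a single point. After the second, that point has level $0$ to at least $m-2\ge2$ points. For the third, choose $u$ and $z$ among those points. Then all the levels are $0$, and the linkage is at most $1$. So $\alpha_m\le3(\ell+\eta)+1$. $\square$

Thus (S) holds with some finite $L$. This lets us treat sets with low internal levels as single points. Suppose that a union of $j$ output clusters is divided into at least $j$ such sets. If one of the sets were split, we could recluster the union into $j$ unions of the sets, obtaining $D$. Then $J(D,C)$ would contain a low pair and $J(C,D)$ would not, contrary to (S).

**Lemma 7.** *$\alpha_m=O(\eta\log m)$.*

*Proof.* Let $Y=U\cup V$ have size $m\ge3$, with $|U|\ge|V|$. Normalize so that the least level on $U\times V$ is $x(uv)=0$, where $u\in U$. Let $q=\lceil|U|/6\rceil$. Then $2q\le|U|$, $3q\le|U|+1$ and $5q\le m+2$. As $n\ge m+k-1$, there are enough points for the constructions below, including their padding.

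Choose disjoint $q$-element sets $B\subseteq U-u$ and $A\subseteq U$. We first prove the following.

$(*)$ *If the levels between $B$ and $U\setminus B$ are $0$, then $s(Y\setminus B,B)\le18\eta$, whatever the levels on $B\times V$.*

The proof of Lemma 4 applies unchanged with its points replaced by disjoint $q$-element sets with low internal levels, since such sets are never split. The corresponding function $g$ is bounded, by Lemma 6, so it is less than $10\eta$. Take a $q$-element set $B'$ disjoint from $A$, $B$ and $V$. Cluster these four sets into two clusters, with low internal levels and, for a large $h$,
$$x(A,B)=x(A,B')=0,\quad x(A,V)=-1,\quad x(B,V)=x(B',V)=h,\quad x(B,B')=h+1 .$$
By the analogue of (1), both $s(A\cup B,B')$ and $s(A\cup B',B)$ are at most $11\eta$.

The clusterings $ABB'|V$ and $BB'V|A$ are dominated by $AV|BB'$, which is dominated by $ABV|B'$. For $AB|B'V$ or $AB'|BV$, Lemma 3(a) would give $h\le12\eta$. So the output is $ABV|B'$ or $AB'V|B$. By Lemma 3(a), and relabeling if necessary, $s(A\cup B,V)\le12\eta+2$.

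Add $2$ to the levels on $(A\cup B)\times V$, and put level $0$ inside $A\cup B$ and inside $V$. Then (P3) gives $t(A\cup B\cup V)\le14\eta$. If $Z=U\setminus(A\cup B)$ is nonempty, give it low internal levels and level $16\eta$ to the rest of $Y$, and apply Lemma 5. In either case $t(Y)\le18\eta$. Since $h$ is arbitrarily large, monotonicity gives $(*)$.

Return to the given levels on $U\times V$, and let $\ell=\alpha_{m-q}+\eta+1$. Put level $0$ inside $U\setminus B$ and inside $V$, level $\ell$ between $B$ and $U\setminus B$, and a low level inside $B$. Raise to $\ell$ any smaller level on $B\times V$. Then $t(Y\setminus B)\le\alpha_{m-q}$, so Lemma 5 and $(*)$ give
$$s(U,V)\le s(Y\setminus B,B)+\eta\le\alpha_{m-q}+21\eta .$$
Since $2\le m-q\le 11m/12$, the lemma follows by induction. $\square$

### 5.2 The diameter type

Assume that $g$ is unbounded. Let $\beta_m$ be the supremum of $\max_{w\in W}x(wb)-s(W,b)$ over all levels and all $W$ and $b\notin W$ with $|W|+1=m$. Then $\beta_2\le0$, and $\beta_3$ is finite by Lemma 4. If $w,w'$ lie in an output cluster of size $m$, and $B$ is another cluster, Lemma 3(a) gives
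$$x(ww')\le\max_{b\in B}x(wb)+\beta_m+\eta+1.\tag{3}$$

**Lemma 8.** *Every $\beta_m$ is finite.*

*Proof.* Otherwise, let $m\ge4$ be least with $\beta_m=\infty$. Let $N$ be large, and let $O(1)$ denote upper bounds independent of $N$. By translation and monotonicity, we can find $s(W,b)\le0$ with $x(bc)=N^2$ for some $c\in W$. Apply (P3) with low levels inside $W$. After lowering levels, $Y=W+b$ has $t(Y)\le O(1)$, $x(bc)=N^2$, and all other levels at most $0$.

We use the following construction twice. Given an $m$-point set $Y$ with $t(Y)\le O(1)$, choose $a\in Y$ and $z\notin Y$. Give $z$ levels at least $N$ to $Y-a$, make $az$ low, and cluster $Y+z$ into two clusters $Y_1$ and $Y_2+z$. It has two properties.

(i) Let $T$ be a proper subset of $Y+z$ with $|T|\ge2$, whose internal levels are below all levels leaving it. Then no point of $T$ is a singleton cluster, because the split into $T$ and its complement would dominate. In particular, $Y_2\ne\emptyset$ and $Y_1\ne\{a\}$.

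(ii) By Lemma 3(a), $s(z,Y_2)\le s(Y_2,Y_1)+\eta\le O(1)$. If $|Y_1|\ge2$, the minimality of $m$ therefore forces $Y_2=\{a\}$.

First choose $a\notin\{b,c\}$, and give $z$ level exactly $N$ to all of $Y-a$. If $Y_2=\{a\}$, then (3) for $b$ gives $N^2\le N+O(1)$. So $|Y_1|=1$. When $m\ge5$, we can divide $Y-a$ in advance into two sets of size at least two, one containing $b$ and the other containing $c$, and give them low internal levels. This contradicts (i).

So $m=4$. We have found three points $Y_2$ with $s(Y_2,z)\le O(1)$, two of them at level $N$ from $z$. Replace $N$ by $N^2$, rename the points, and apply (P3). We obtain $Y=\{a,b,c,f\}$ with $t(Y)\le O(1)$, $x(ab)=x(bc)=N^2$, and all other levels at most $0$.

Apply the construction again, with $az$ and $bf$ low, $x(zc)=N$, and $x(zb)=x(zf)=N^2$. Inequality (3) for $c$ rules out $Y_2=\{a\}$. So $Y_1=\{c\}$ by (i), and Lemma 3(a) gives
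$$s(\{b,f\},\{a,z\})\le s(\{a,z\},c)+\eta\le N+O(1).$$
Now set $x(bf)=x(az)=2N+1$, lower $x(ab)$ to $N^2-1$, and run a trial on $\{a,b,f,z\}$ at price $2N$. Every outcome is impossible.

- The set cannot hold, since all levels at $b$ exceed the price.
- It cannot break into $bf|az$, by (P2).
- The split $ab|fz$ is dominated by $bf|az$, and $bz|af$ is dominated by $abf|z$.
- Suppose that one point is split off. Its partner in $bf|az$ has level $2N+1$ to it, and level at least $N^2-1$ to a point of the remaining triple. This contradicts (3). $\square$

Inequality (3) concerns moving a single point. The next lemma uses consistency to turn it into a comparison with every other clustering.

**Lemma 9.** *If $\beta\ge0$ is an integer with $\beta_m\le\beta$ for all $m$, then (D) holds with $L=(k+4)\Lambda$, where $\Lambda=\beta+\eta+2$.*

*Proof.* Suppose that $G(x)=C$, that $x\le0$ on $J(D,C)$, and that $x(uv)>L$ for some $uv\in J(C,D)$. We will arrange the levels so that (3) forces the points, one group after another, into a clustering that separates $u$ from $v$.

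*A target clustering.* Call the clusters of $C$ *rows* and those of $D$ *columns*. Let $Y$ be the row containing $u$ and $v$, and let $D_w$ be the column of a point $w$. For a set $R$ of rows, let $\mathcal N(R)$ be the set of columns that meet them. Call $R$ *good* if $|\mathcal N(R)\cup\{D_w\}|\le|R|$ for $w=u$ or for $w=v$. The set of all rows is good, and the empty set is not. Take a minimal good set $R$, say with $w=u$, and put $\mathcal N=\mathcal N(R)\cup\{D_u\}$.

Choose a row $\rho\in R$, taking $\rho=Y$ if $Y\in R$. By minimality, every proper subset $R'$ of $R$ meets at least $|R'|$ columns other than $D_u$. By Hall's theorem, $R\setminus\{\rho\}$ can be matched to distinct columns of $\mathcal N\setminus\{D_u\}$, each row meeting its column. All these columns are used, since $|\mathcal N|\le|R|$.

Let $A$ consist of $u$ and the points in the rows of $R$. Let $D^*$ divide $A$ by columns and $X\setminus A$ by rows. It has $k$ clusters, it separates $u$ from $v$, and $J(D^*,C)\subseteq J(D,C)$. Choose one *seed* in each of its clusters, as follows. Take $u$, a point common to each matched row and column, and a point of each row outside $R$, using $v$ for $Y$ if $Y\notin R$.

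Call a pair a *conflict* if it is $uv$, or if both $C$ and $D^*$ separate it. Any two seeds are in conflict.

*An order of forcing.* Let $S_0$ be the set of seeds. Obtain $S_{i+1}$ from $S_i$ by adding each point of $A$ that conflicts with a point of $S_i$ in every cluster of $D^*$ other than its own. We claim that $A\subseteq S_{k+1}$.

For $i\ge1$, call a column of $\mathcal N$ *confined* if its points in $S_i\cap A$ all lie in one row of $R$. This must be the row of its seed, so different columns are confined to different rows. Let $R_i$ be the set of rows of $R$ to which no column is confined. All points in these rows belong to $S_{i+1}$.

Exactly $|R_i|$ columns of $\mathcal N$ are unconfined. If $Y\notin R$, they include $D_u$. If $Y\in R$, they include $D_v$, since $v\in S_1$ and the seed of $D_v$ is outside $Y$. If $R_i\ne R$, then $R_i$ is not good, so it meets a confined column. That column is unconfined at the next stage. Hence $|R_1|\ge1$, and $R_i$ grows until it equals $R$. This proves the claim.

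*The levels.* Let the *rank* of a point be the first $i$ for which it lies in $S_i$. Give the remaining points rank $k+2$. Define $y=\min(x,0)$ on the pairs that are not conflicts. A conflict between two seeds gets level $(k+4)\Lambda$. Any other conflict gets level $(k+3-i)\Lambda$, where $i$ is the smaller rank of its endpoints.

We show that $G(y)$ separates every conflict. If two seeds shared a cluster, some cluster would have no seed, and (3) would fail. So each cluster contains one seed.

Suppose that all points of rank below $i$ are with their $D^*$-seeds. Let $w$ have rank $i$, and let $B$ be the output cluster of its $D^*$-seed. The levels from $w$ to $B$ are at most $(k+3-i)\Lambda$. By (3), the cluster of $w$ therefore contains no conflicting point of lower rank. For $w\in A$, this forces $w\in B$ and continues the induction. A point of rank $k+2$ must be with the seed of its row, or possibly with $u$ if its row is $Y$. Two such points in conflict lie in different rows, so they are also separated.

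Finally, raise $y$ to $\max(x,y)$ on every conflict. This is an improvement of $y$ for $G(y)$. It is also an improvement of $x$ for $C$, because $y(uv)\le x(uv)$ and $y=x$ on $J(D^*,C)$. So $G(y)=C$, although $G(y)$ separates $uv$. $\square$

**Lemma 10.** *$\beta_m\le2\eta+1$ for all $m$.*

*Proof.* Put $\delta=2\eta+1$. Suppose that $s(W,b)=0$ and $x(bc)>\delta$ for some $c\in W$. Then $A=W-c$ is nonempty. Let $N$ be large. By (P3) and monotonicity, we may assume that $Y=W+b$ has $t(Y)\le\eta$, with all levels other than $x(bc)$ at most $-N$.

Add two points $u,v$. Put level $N$ on $\{b,c\}\times\{u,v\}$ and level $\delta$ between $v$ and $A+u$. Then make the levels inside $A+u$ low. Cluster these points into three clusters.

By Lemmas 8 and 9, (D) holds with a constant independent of $N$. Compare the output with $D=\{\{b\},A+c,\{u,v\}\}$, keeping the padding. Every pair joined by $D$ has level at most $-N$, except for $uv$, which has level $\delta$. So the output joins no pair of level $N$.

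If $u$ and $v$ are together, the same comparison shows that no point of $A$ is with $v$. Then $\{u,v\}$ is a cluster, and Lemma 3(b) gives $\delta\le t(Y)+\eta\le2\eta$, which is false.

If $u$ and $v$ are apart, the third cluster is $A'\cup\{b,c\}$ for some $A'\subseteq A$. If $A'\ne\emptyset$, moving $A'$ to the cluster of $u$ dominates. If $A'=\emptyset$, then $\{\{b\},\{c\},A+u+v\}$ dominates. $\square$

### 5.3 Proof of Theorem 1

If $g$ is bounded, (2) and Lemma 7 give (S) with $L=O(k\log n)$. Otherwise, Lemmas 9 and 10 give (D) with $L=O(k^2)$. By Section 4.1, $F$ has the corresponding type with distortion $r^{2L+6}$.

The rounding in Section 4.1 shows that padding works for $F$ as it does for $G$. Padding the test data of Section 2.2 with $k-3$ clusters then shows that $F$ cannot have both types. $\square$

## 6 Impossibility Results

We now show that the diameter type is incompatible with efficient computation. We assume a separation ratio of at most $2^{n^{O(1)}}$. By Section 2.1, this says only that every clustering is returned on some input of polynomial bit length.

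**Theorem 2.** *Fix $k\ge4$. Let $F$ be admissible and computable in polynomial time, with separation ratio at most $2^{n^{O(1)}}$. Then there is a polynomial-time algorithm that decides $k$-colorability of $n$-vertex graphs for every $n$ at which $F$ does not have single-linkage type.*

*Proof.* By Theorem 1, at each such $n$ the function has diameter type with distortion at most $2^{q(n)}$, for a fixed polynomial $q$. Given a graph, assign distinct distances in $(1,2)$ to its non-edges, and distinct distances above $2^{q(n)+1}$ to its edges. This takes polynomially many bits.

If the graph is $k$-colorable, it has a proper coloring $D$ with exactly $k$ classes. If the output $C$ joined the endpoints of an edge, then $J(C,D)$ would contain that edge, while $J(D,C)$ would contain only non-edges. This contradicts Definition 2. So the graph is $k$-colorable exactly when the output is a proper coloring. $\square$

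Since $k$-colorability is NP-complete [9], P $\ne$ NP implies that $F$ has single-linkage type for infinitely many $n$. If every polynomial-time coloring algorithm fails at all large sizes, then $F$ has this type for all large $n$. The qualification is needed because admissibility does not relate different sizes. Locality does relate them.

**Lemma 11.** *A local admissible function has the same type for all $n$ and all $k\ge2$.*

*Proof.* Take two pairs $(n,k)$, each with $k\ge4$. Pad the same test data to each of them, with $M$ large enough for both distortions. By locality, both outputs restrict to the output of $F$ on the five points alone. So the two types agree.

For $k\in\{2,3\}$, add two very distant points and ask for $k+2$ clusters. The new points are singletons by Lemma 1(c). By locality, the other clusters form $F(X,d,k)$. So $(n,k)$ inherits the type and the distortion of $(n+2,k+2)$. $\square$

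**Corollary 2.** *Suppose that P $\ne$ NP. Then every local, admissible, polynomial-time function with separation ratio at most $2^{n^{O(1)}}$ has single-linkage type for all $n$ and $k$. Single linkage is the only such function that detects perfect clusterings.*

Three questions remain open. We do not know whether Theorem 1 holds for $k=2$ and $k=3$ without locality, or whether the factor $\log n$ is needed. Our proofs also use distances that violate the triangle inequality, so they do not classify functions defined only on metrics.
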